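# Near-Exponential Convergence Rates for kNN Classification based on Two Binomial Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Shafaei and Lan (2026) showed that the kNN classifier converges at a near-exponential rate under Boltzmann margin. Their proof imports a uniform regression bound built on VC theory. A shorter route follows Chaudhuri and Dasgupta (2014), but it still has two probabilistic stages: one locates the neighbors, and the other controls their labels after conditioning. We give a proof that needs neither stage. For every data set, the kNN vote is bounded in terms of the two label counts in one fixed ball, and these counts are binomial. A single use of Markov's inequality then gives the rate. The proof cites no earlier result, has explicit constants, and holds at every sample size. It also covers ensembles of any size.

## 1 Introduction

The speed at which a classifier approaches the Bayes error depends on how much data lies near the decision boundary. For the k-nearest-neighbor (kNN) classifier, Tsybakov margin gives polynomial rates and Massart margin gives exponential ones [Chaudhuri and Dasgupta, 2014]. Yang et al. [2026] proposed an intermediate condition, *Boltzmann margin*. Their main theorem bounds the excess error of kNN under this condition by a stretched exponential in the sample size $n$.

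The obstacle in such results is that the sample itself decides which points vote. The usual remedy has two stages. One first shows that the random ball containing the neighbors is small with high probability. One then conditions on location information, so that the votes become independent, and applies a second concentration inequality. *Can the rate be proved without analyzing the distribution of the neighbors at all?*

In this paper, we show that it can. Fix a query point and the ball around it with probability mass exactly $k/n$. Let $R$ and $W$ count the sample points in this ball whose labels agree and disagree with the Bayes label of the query. The number $V$ of disagreeing labels among the $k$ neighbors always satisfies

$$
V\le \max(W,\;k-R), \tag{1}
$$

because either the ball contains all the neighbors, or the neighbors include all sample points in the ball. The counts $W$ and $R$ are binomial, and the two terms on the right have the same mean. Away from the decision boundary, that mean is below $k/2$, and the theorem follows. Table 1 compares this argument with the earlier ones.

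| Route | Control of the neighbor radius | Conditioning | Control of the vote |
|---|---|---|---|
| Yang et al. [2026], through Xue and Kpotufe [2018] | relative VC inequality | on the sample locations | Hoeffding's inequality and union bounds |
| Chaudhuri and Dasgupta [2014] | binomial Chernoff bound | on the $(k+1)$th neighbor | Hoeffding's inequality |
| This paper | none | none | binomial Chernoff bound, derived in the proof |

*Table 1: Ingredients of three routes to the near-exponential rate.*

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 state the results for kNN and ensemble kNN (ekNN). Proofs are in the appendix. **Appendix B.1 is the entire proof of the main theorem** and uses no other result.

## 2 Related Work

### 2.1 kNN Classification

[Yang et al., 2026, Theorem 4.1] splits the query points according to whether the posterior is within $t$ of $1/2$. This is a standard step for plug-in classifiers [Audibert and Tsybakov, 2007], and we keep both the split and their choice of $t$. For the points away from $1/2$, they quote the uniform regression bound in [Xue and Kpotufe, 2018, Proposition 1]. Uniformity brings in the VC dimension of balls and a prefactor $n$. Absorbing that prefactor requires $n$ to be large.

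The simplest earlier route that we know is the pointwise analysis behind [Chaudhuri and Dasgupta, 2014, Theorem 1], also presented by Chen and Shah [2018]. It bounds the distance to the $(k+1)$th neighbor by a Chernoff bound. It then shows that the first $k$ labels are i.i.d. given that neighbor, and applies Hoeffding's inequality. These works do not state the Boltzmann rate, but their estimates imply it, with no large-$n$ condition. Conditioning on all sample locations is an alternative that keeps the same two stages. The only probability estimate in our proof is the binomial one, which this route already needs for its first stage.

The conditioning step also limits the sampling model. Gadat et al. [2016] note that the labels are not conditionally independent when the class sizes are fixed, and they treat that case by a separate Poissonization argument. Our proof applies to it unchanged (Remark 4.3).

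### 2.2 Consistency for kNN Classifier

The idea closest to ours comes from proofs of strong consistency [Devroye et al., 1994; Devroye et al., 1996, Chapter 11]. The ball of mass $k/n$, and the use of its nesting with the neighbor ball, are taken from that work. In our notation, the comparison made there is $|V-W|\le |W+R-k|$. It is integrated over the query point and combined with a cone covering and a bounded-differences inequality.

Inequality (1) is the signed form of this comparison. It is also related to the classical view of the kNN vote as a comparison of class-wise neighbor distances [Fukunaga, 1990]. Our contribution is to observe that the signed form, applied at one query point, replaces both stages of the rate analysis.

## 3 Preliminaries

We work in the setting of Yang et al. [2026]. Let $(X,Y)$ be a random pair in $\mathcal X\times\{0,1\}$, where $\mathcal X$ carries a norm. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb E[Y\mid X=x]$ for the posterior, and $B(x,r)$ for the closed ball. The *intrinsic dimension* $d$ comes with a constant $C_d>0$ such that

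$$
\mu(B(x,r))\ge\min(C_dr^d,1)\qquad\text{for all }x\in\mathcal X,\ r>0. \tag{2}
$$

**Assumption (Hölder Smooth).** There are $\lambda,\upsilon>0$ with $|\eta(x)-\eta(x')|\le\lambda\|x-x'\|^{\upsilon}$ for all $x,x'\in\mathcal X$.

Both conditions are in force throughout. Following Yang et al., distance ties have probability zero. That is, $\|X-x\|$ has no atom for $\mu$-almost every $x$. For such $x$, the map $r\mapsto\mu(B(x,r))$ is continuous and vanishes at $r=0$. Remark 4.3 removes this convention.

The error of a classifier is $er(\hat y)=\Pr\{\hat y(X)\ne Y\}$, and the Bayes classifier is $\hat y_*(x)=\mathbb I\{\eta(x)\ge1/2\}$. For $\hat y$ trained on a random sample, the *expected excess error* is

$$
\|\hat y-\hat y_*\|_e=\mathbb E[er(\hat y)]-er(\hat y_*).
$$

### 3.1 Boltzmann Margin

**Definition (Boltzmann Margin; Yang et al., 2026).** For $\alpha,\beta,\gamma>0$, the $(\alpha,\beta,\gamma)$ Boltzmann margin is the condition

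$$
\Pr\{|\eta(X)-1/2|\le t\}\le\alpha\exp(-\gamma t^{-\beta})\qquad\text{for all }t>0. \tag{3}
$$

The $t_*$ *Massart margin* asks that the left side vanish at $t=t_*$. We abbreviate

$$
C_\upsilon=2+\frac d\upsilon,\qquad \theta=\frac{\beta+2}{\beta+C_\upsilon},\qquad \kappa=C_d\,(2\lambda)^{-d/\upsilon}.
$$

Under the standing conditions, the two margins are more closely related than their definitions suggest.

**Lemma 3.1.** *Together with (2) and Hölder smoothness, a Boltzmann margin implies a $t_*$ Massart margin for some $t_*>0$.*

Here $t_*$ depends on $\alpha,\beta,\gamma$, so the lemma does not give the constants of the main theorem. We use it only in Section 4.1.

## 4 Results for kNN Classifier

Let $S$ consist of $n$ independent copies of $(X,Y)$, and let $1\le k\le n$. Write $\hat\eta(x;S)$ for the average label of the $k$ points of $S$ nearest to $x$. The kNN classifier is $\hat y(x)=\mathbb I\{\hat\eta(x;S)\ge1/2\}$.

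**Theorem 4.1.** *Assume an $(\alpha,\beta,\gamma)$ Boltzmann margin, and let $0<c\le\kappa$. If $cn^\theta\le k\le\kappa n^\theta$, then*

$$
\|\hat y-\hat y_*\|_e\le(2+\alpha)\exp\Big(-\min(\gamma,1/C')\;n^{\frac{\beta}{\beta+C_\upsilon}}\Big) \tag{4}
$$

*with $C'=16/c$. In particular, let $\kappa_1=\min(\kappa,1)$ and $k=\max(1,\lfloor\kappa_1n^\theta\rfloor)$. Then (4) holds for every $n\ge1$ with $C'=32/\kappa_1$.*

This is [Yang et al., 2026, Theorem 4.1], with the same order of $k$, the same prefactor $2+\alpha$, and the same form of the exponent. The constant $32/\kappa_1$ depends only on $\lambda,\upsilon,d,C_d$, and no VC dimension enters. Their condition $n\ge(C'\ln n)^{1+C_\upsilon/\beta}$ is not needed.

Yang et al. write the choice of $k$ as $k=O(n^\theta)$. As in the proposition they quote from Xue and Kpotufe, this denotes a suitable choice of that order. The next remark shows that it has to be read this way. Corollary 4.5 gives what is true for an arbitrary constant.

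**Remark 4.2.** *Bound (4) can fail for all large $n$ when $k=1$. If $C'$ is independent of the margin parameters, it can also fail for $k=5n^\theta$, even when $n\ge(C'\ln n)^{1+C_\upsilon/\beta}$.*

The proof uses the sampling model only through the laws of two counts, so it tolerates some changes of setting.

**Remark 4.3.** *Theorem 4.1 also holds in each of the following cases.*

*(i) Distance ties occur and are broken by independent uniform tags.*

*(ii) The class sizes $n_0+n_1=n$ are fixed, the points are drawn independently from their class-conditional laws, and $\Pr\{Y=y\}=n_y/n$.*

### 4.1 Extended Results

Two corollaries follow from other choices of $t$ in the proof. The first recovers the exponential rate of Chaudhuri and Dasgupta [2014].

**Corollary 4.4 (Massart).** *Under a $t_*$ Massart margin, every $k\le\kappa t_*^{d/\upsilon}n$ satisfies*

$$
\|\hat y-\hat y_*\|_e\le2\exp(-kt_*^2/16).
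$$

By Lemma 3.1, each fixed distribution covered by Theorem 4.1 therefore admits an exponential rate when $k$ is a small multiple of $n$. That multiple depends on the margin parameters.

The second corollary treats every $k$ of order $n^\theta$.

**Corollary 4.5 (Arbitrary Constants).** *Assume an $(\alpha,\beta,\gamma)$ Boltzmann margin and $an^\theta\le k\le bn^\theta$, where $0<a\le b$. Put $L=\max(1,(b/\kappa)^{\upsilon/d})$.*

*(i) Bound (4) holds with $C'=16/a$ and with $\gamma L^{-\beta}$ in place of $\gamma$.*

*(ii) For any $C'>0$, bound (4) holds as written once $n$ exceeds a threshold depending on $a$, $b$ and the parameters of the distribution.*

## 5 Results for ekNN Classifier

Let each of $S_1,\dots,S_m$ be distributed as an i.i.d. sample of size $\tilde n$. We allow any dependence between the samples. This includes independent samples, and also subsets drawn without replacement from one training set. The ekNN classifier is

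$$
\hat y_e(x)=\mathbb I\Big\{\frac1m\sum_{j=1}^m\hat\eta(x;S_j)\ge\frac12\Big\}.
$$

**Theorem 5.1.** *For every $m\ge1$, Theorem 4.1 holds with $\hat y_e$ in place of $\hat y$ and $\tilde n$ in place of $n$.*

[Yang et al., 2026, Theorem 5.1] takes a union bound over the samples, and so needs $\tilde n$ to be large relative to $\ln m$. We use convexity instead, which removes the restriction. Xue and Kpotufe [2018] obtain a similar independence of $m$ for majority votes of denoised 1NN classifiers.

## 6 Conclusion and Discussion

The near-exponential rate for kNN follows from a deterministic counting inequality and the binomial moment generating function. Neither the neighbor radius nor the conditional law of the votes has to be studied.

Lemma 3.1 shows that condition (2) must be weakened before the theory can cover a Boltzmann margin that is not also a Massart margin. Our proof uses (2) only to find a ball of mass $k/n$ on which the posterior stays away from $1/2$. That is the step an extension would have to replace.

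---

# Supplementary Material

## A Basic Results

### A.1 Relation between Margins (Lemma 3.1)

*Proof.* As $t\downarrow0$, the right side of (3) vanishes faster than any power of $t$. Choose $t>0$ with $\alpha\exp(-\gamma t^{-\beta})<\min(\kappa t^{d/\upsilon},1)$. Suppose some $x$ has $|\eta(x)-1/2|\le t/2$. Then $|\eta-1/2|\le t$ on the ball of radius $(t/(2\lambda))^{1/\upsilon}$ around $x$. By (2), this ball has mass at least $\min(\kappa t^{d/\upsilon},1)$, which contradicts (3). So $t_*=t/2$ works. ∎

## B Results for kNN Classification

### B.1 Theorem 4.1

*Proof.* Let $t>0$ satisfy $k\le\kappa nt^{d/\upsilon}$. Fix $x$ with $|\eta(x)-1/2|>t$, outside the null set where ties occur. Call a label *right* if it equals $\hat y_*(x)$, and *wrong* otherwise.

**The ball.** By (2), the ball of radius $(t/(2\lambda))^{1/\upsilon}$ around $x$ has mass at least $\min(\kappa t^{d/\upsilon},1)\ge k/n$. Shrink it to a closed ball $B$ around $x$ of mass exactly $k/n$. On $B$ we have $|\eta-\eta(x)|\le t/2$, so a label there is wrong with probability at most $(1-t)/2$. The numbers $W$ and $R$ of sample points in $B$ with wrong and right labels are binomial, and

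$$
\mathbb EW=k-\mathbb ER\le k(1-t)/2. \tag{5}
$$

**The vote.** Let $V$ be the number of wrong labels among the $k$ neighbors of $x$. If all the neighbors lie in $B$, then $V\le W$. If one lies outside $B$, then every sample point in $B$ is a neighbor, so $V\le k-R$. Hence $V\le\max(W,k-R)$.

**The tail.** Let $Z\in\{W,R\}$ have success probability $p$, and let $|u|\le1$. Since $e^u-1\le u+u^2$ and $\mathbb EZ\le k$,

$$
\mathbb Ee^{uZ}=\big(1+p(e^u-1)\big)^n\le e^{(e^u-1)\mathbb EZ}\le e^{u\,\mathbb EZ+ku^2}. \tag{6}
$$

The event $\hat y(x)\ne\hat y_*(x)$ forces $V\ge k/2$. Take $s=t/4$, which is below $1$ because $t<|\eta(x)-1/2|$. Markov's inequality, followed by (6) with $u=\pm s$ and by (5), gives

$$
\begin{aligned}
\Pr\{\hat y(x)\ne\hat y_*(x)\}\le\mathbb Ee^{s(V-k/2)}
&\le\mathbb Ee^{s(W-k/2)}+\mathbb Ee^{s(k/2-R)}\\
&\le2e^{-skt/2+ks^2}=2e^{-kt^2/16}.
\end{aligned} \tag{7}
$$

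**The rate.** The expected excess error is at most $\Pr_{X,S}\{\hat y(X)\ne\hat y_*(X)\}$. Integrating (7) over $x$ therefore gives

$$
\|\hat y-\hat y_*\|_e\le\Pr\{|\eta(X)-1/2|\le t\}+2e^{-kt^2/16}\qquad\text{whenever }k\le\kappa nt^{d/\upsilon}. \tag{8}
$$

Choose $t=n^{-1/(\beta+C_\upsilon)}$. Then $nt^{d/\upsilon}=n^\theta$, so (8) applies. Also $t^{-\beta}=n^\theta t^2=n^{\beta/(\beta+C_\upsilon)}=:N$. By (3) and $k\ge cn^\theta$, the right side of (8) is at most $\alpha e^{-\gamma N}+2e^{-cN/16}$. This proves (4).

For the particular choice of $k$, take $c=\kappa_1/2$ if $\kappa_1n^\theta\ge1$. Otherwise $N/C'\le\kappa_1n^\theta/32<1/32$, and the right side of (4) exceeds $1$. ∎

### B.2 Remark 4.2

*Proof.* Let $\mu$ be uniform on $\mathcal X=[0,1]\cup[2,3]$, with $\eta=1/4$ on the first interval and $\eta=3/4$ on the second. The standing conditions hold with $\lambda=\upsilon=d=1$ and $C_d=1/4$, so $C_\upsilon=3$. For every $\beta>0$, condition (3) holds with $\alpha=e$ and $\gamma=4^{-\beta}$.

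For $k=1$, the nearest label is wrong with probability at least $1/4$, and each wrong prediction costs $|2\eta-1|=1/2$. The expected excess error is thus at least $1/8$ for all $n$, while the right side of (4) tends to zero.

Next let $\beta$ be an integer and $n=5^{\beta+3}$. Then $k=5n^\theta=n$, so $\hat y$ is constant and has excess error $1/4$. The right side of (4) equals

$$
(2+e)\exp\big(-\min\{(5/4)^\beta,\,5^\beta/C'\}\big),
$$

which tends to zero as $\beta\to\infty$. The large-$n$ condition reads $5^\beta\ge C'(\beta+3)\ln5$, and it holds for large $\beta$. ∎

### B.3 Remark 4.3

*Proof.* (i) Order the tagged points by distance to $x$, and then by tag. Let $r\ge0$ be the least radius with $\mu(B(x,r))\ge k/n$, so that $r\le(t/(2\lambda))^{1/\upsilon}$. Let $B$ consist of the points at distance less than $r$, together with those at distance $r$ whose tag is at most $q$. Choose $q\in[0,1]$ so that $B$ has mass $k/n$. Every point of $B$ precedes every point outside it, so the rest of B.1 is unchanged.

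(ii) The number of points in $B$ with label $y$ is binomial with $n_y$ trials. Its mean is $n\Pr\{X\in B,Y=y\}$, as before. Thus (5) holds, and (6) holds with $n_y$ in place of $n$. Nothing else in B.1 uses the sampling model. ∎

### B.4 Corollary 4.4

*Proof.* Take $t=t_*$ in (8), whose derivation used no margin condition. The first term vanishes. ∎

### B.5 Corollary 4.5

*Proof.* (i) Take $t=Ln^{-1/(\beta+C_\upsilon)}$. Then $\kappa nt^{d/\upsilon}\ge bn^\theta\ge k$, so (8) applies. With $N$ as in B.1, we have $t^{-\beta}=L^{-\beta}N$ and $kt^2\ge aN$, and the claim follows from (3).

(ii) Let $t_*$ be given by Lemma 3.1. Since $\theta<1$, we have $k\le\kappa t_*^{d/\upsilon}n$ for large $n$. Corollary 4.4 then bounds the expected excess error by $2\exp(-at_*^2n^\theta/16)$. Since $n^\theta/N\to\infty$, this is eventually at most $2e^{-\gamma N}$, which is below the right side of (4). ∎

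## C Results for Ensemble kNN Classification

### C.1 Theorem 5.1

*Proof.* Fix $t$, $x$ and $s$ as in B.1, with $\tilde n$ in place of $n$. Let $V_j$ count the wrong labels among the $k$ neighbors of $x$ in $S_j$, and let $\bar V$ be the average of $V_1,\dots,V_m$. The event $\hat y_e(x)\ne\hat y_*(x)$ forces $\bar V\ge k/2$. By convexity of the exponential and the moment bound in (7),

$$
\Pr\{\hat y_e(x)\ne\hat y_*(x)\}\le\mathbb Ee^{s(\bar V-k/2)}\le\frac1m\sum_{j=1}^m\mathbb Ee^{s(V_j-k/2)}\le2e^{-kt^2/16}.
$$

The last step of B.1 now applies to $\hat y_e$. ∎
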